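# Spectral gaps and tight bounds for estimating entropy with prescribed probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant and Valiant showed that estimating the entropy or support size of a distribution whose probabilities are at least $1/n$ takes $\Theta(n/\log n)$ samples. Their hard instances place the probabilities at the roots of a Laguerre polynomial, which are spaced like the perfect squares. We ask how much this choice matters. For an arbitrary set $A$ of positive integers containing 1, we determine the sample complexity of both problems under the promise that every probability lies in $A/n$. The upper and lower bounds match up to absolute constant factors, after a rescaling of the accuracy that does not depend on $n$. For powers of two the answer is $\Theta(n\sqrt{\log n}/2^{\sqrt{\log_2 n}})$, and for cubes it is $\Theta(n/\log^2 n)$.

We then identify the sets for which the promise is of no help. The complexity remains $\Theta(n/\log n)$ if and only if $\pm\sqrt A$ carries a nonzero finite measure whose Fourier transform vanishes on an interval. Otherwise it is $o(n/\log n)$. Thus the squares and the primes are as hard as the unrestricted problem, while some sets of natural density one are strictly easier.

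## 1 Introduction

Lower bounds for estimating symmetric properties usually come from two distributions that look different but have many moments in common. The strength of such a bound depends on where the probabilities are placed. Raskhodnikova *et al.* [12] placed them on a geometric progression and obtained a bound of $n^{1-o(1)}$ for support size. Valiant and Valiant [13] placed them at the roots of a Laguerre polynomial, the $i$th of which grows like $i^2$, and obtained the optimal bound $\Omega(n/\log n)$.

Could a better analysis have reached $n/\log n$ on a geometric progression? More generally, *which sets of probabilities make entropy hard to estimate?*

The question is also algorithmic, since probabilities are often restricted in advance. The leaves of a binary decision tree are reached with probabilities that are powers of two, and the orbits of a $p$-group have sizes that are powers of $p$. One would like to know how many samples such knowledge saves.

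We answer the question for every set $A\ni1$ of positive integers, where the permitted probabilities are $a/n$ for $a\in A$. Here are some consequences. Each holds for both entropy and support size, at any sufficiently small constant accuracy.

| Permitted set $A$ | Sample complexity |
|---|---|
| any set of $d\ge2$ integers | $\Theta(n^{1-1/d})$ |
| any infinite set | $n^{1-o(1)}$ |
| powers of an integer $q\ge 2$ | $\Theta\big(n\sqrt{\log n}\,/\,q^{\sqrt{\log_q n}}\big)$ |
| $\{\lfloor j^\alpha\rfloor\}$, for $\alpha>2$ | $\Theta(n/\log^{\alpha-1}n)$ |
| the squares, or 1 and the primes | $\Theta(n/\log n)$ |
| a certain set of density one | $o(n/\log n)$ |

So the quadratic spacing in [13] was forced. The last two rows show, however, that hardness is not decided by the number of elements of $A$. It is decided by Beurling's gap problem in harmonic analysis, posed for the set $\pm\sqrt A$.

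### 1.1 Related Work

The $\Theta(n/\log n)$ bound is from [13, 14], and it improved on lower bounds of [12] and of P. Valiant [16]. The bound of [16] was $n/2^{\Theta(\sqrt{\log n})}$, which turns out to be the correct form for geometric progressions. The dependence on the accuracy was found through polynomial approximation by Wu and Yang [17, 19] and by Jiao *et al.* [6].

The closest work to ours is that of Wu and Yang on the distinct elements problem [18], which is the case $A=\mathbb N$. They use polynomial approximation on the integers, and their bounds are tight up to constants for most accuracies and up to $O(\log\log n)$ in general. We know of no earlier treatment of general $A$. Duality between linear estimators and lower bounds is developed by Valiant and Valiant [15] and by Polyanskiy and Wu [11]. That theory describes the risk by a convex program, which must still be solved for the class at hand.

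We borrow several ideas. The interpolation weights, their exponential tilting, and the addition of a common "fattening" component come from [13]. Random hard instances are used in [17, 19]. The device of adding rotated zeros to control the growth of an entire function goes back to Lindelöf (see [1]), and our admissible sets are finite analogues of the zero sets in de Branges' solution of the Bernstein problem [2]. Our entropy estimator adds a correction to a digamma estimator of the kind introduced by Grassberger [3]. Sets carrying a measure with a spectral gap were characterized by Mitkovski and Poltoratski [9] in the separated case and by Poltoratski [10] in general.

### 1.2 Outline

Section 2 states the theorems. Section 3 proves the lower bounds and Section 4 constructs the matching estimators. Appendix A evaluates the general bound for sparse sets, and Appendix B proves the spectral gap criterion.

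### 1.3 Definitions and Examples

Throughout, $A$ is a set of positive integers containing 1, and $poi(x,j)=e^{-x}x^j/j!$. We assume $n^{-1/2}\le\epsilon\le1/10$, and write
$$N=\epsilon^2n\ge1,\qquad \lambda=\log(2/\epsilon).$$

**Definition 1.** An *$A$-distribution of size $n$* is a distribution $p$ whose nonzero probabilities have the form $a_i/n$ with $a_i\in A$. We call $a_i$ the *multiplicity* of element $i$. The support size is denoted $S(p)$, and the entropy is $H(p)=\log n-\frac1n\sum_i a_i\log a_i$.

**Definition 2.** For a nonempty set $X=\{x_1<\dots<x_L\}\subseteq A$, let
$$\Pi=\prod_{x\in X}x,\qquad \ell(x)=\prod_{y\in X\setminus\{x\}}\frac y{y-x},\qquad \Lambda(X)=\sum_{x\in X}x|\ell(x)|.$$
The set $X$ is *admissible* if $\Lambda(X)\le1/\epsilon$.

The numbers $\ell(x)$ are the Lagrange weights for extrapolating from $X$ to 0, and $\ell(x_i)$ has sign $(-1)^{i-1}$. We use two standard facts about them.

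**Fact 3.**

1. (Hermite–Genocchi.) There is a random variable $\xi\in[0,x_L]$ such that every entire function $g$ satisfies
$$g(0)-\sum_{x\in X}\ell(x)g(x)=(-1)^L\frac{\Pi}{L!}\,E[g^{(L)}(\xi)].$$
2. We have $\prod_x(1-z/x)^{-1}=\sum_x\ell(x)\,x/(x-z)$. Consequently, if $T$ is a sum of independent exponential variables with rates $x_1,\dots,x_L$, then $\Pr[T>v]=\sum_x\ell(x)e^{-xv}$. The density $\rho$ of $T$ satisfies $\rho(v)\le\Pi v^{L-1}/(L-1)!$.

The following quantity will be the sample complexity.

**Definition 4.** Let $K_A(n,\epsilon)$ be the supremum of $n\sigma$ over all $\sigma>0$ for which there are an admissible $X$ and an element $b\in A$, with $b\ge\max X$, such that
$$N\,\Pi^2\sigma^Le^{\sigma b}\le L!\,b^{L-1}.\tag{1}$$

Inequality (1) can be rewritten as
$$\Big(\epsilon n\,\frac{\Pi\sigma^L}{L!}\Big)^2\le\frac nb\,poi(\sigma b,L),$$
which compares a signal with a noise. Consider the number of elements seen $L$ times in $n\sigma$ samples. The left side is roughly the squared change in this number caused by perturbing the distribution by $\epsilon n\,\ell(x)$ elements of each multiplicity $x$. The right side is the variance that elements of multiplicity $b$ can supply to hide this change.

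Since $e^{\sigma b}\ge(\sigma b)^{L-1}/(L-1)!$, inequality (1) implies
$$N\,\Pi^2\sigma^{2L-1}\le L!\,(L-1)!.\tag{2}$$
As $\Pi\ge L!$, this gives $\sigma\le1$, and then
$$\sigma\le(L!/\Pi)^{1/L}N^{-1/(2L)}.\tag{3}$$

**Lemma 5.** Every admissible set satisfies $x_i\ge i^2/\lambda^2$ for all $i$. In particular, $K_A(n,\epsilon)=O(n/\log n)$ for constant $\epsilon$.

*Proof.* The case $i=1$ is trivial. Deleting the largest point of $X$ decreases every remaining $|\ell(x)|$, so $\{x_1,\dots,x_i\}$ is admissible. Apply Fact 3.1 on this set to the Chebyshev polynomial of degree $i-1$ for the interval $[1,x_i]$. Its absolute value at 0 is at most $\sum|\ell(x)|\le1/\epsilon$, and at least
$$\frac12\Big(\frac{\sqrt{x_i}+1}{\sqrt{x_i}-1}\Big)^{i-1}\ge\frac12e^{2(i-1)/\sqrt{x_i}}.$$
Hence $\sqrt{x_i}\ge2(i-1)/\lambda\ge i/\lambda$. Now (3) gives $\sigma\le\lambda^2(e/L)N^{-1/(2L)}\le2\lambda^2/\log N$. □

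#### 1.3.1 Examples

**Example 6.** For $X=\{1,2,4\}$ the weights are $\frac83,-2,\frac13$, and $\Lambda(X)=8$. Multiplied by 3, they compare eight elements of multiplicity 1 and one of multiplicity 4 with six elements of multiplicity 2. The two collections agree in $\sum a_i$ and in $\sum a_i^2$, but their support sizes are 9 and 6.

**Example 7.** Taking $X=\{1\}$ and $b=1$ gives $K_A(n,\epsilon)\ge1/(e\epsilon^2)$. For any $a>1$ we have $\Lambda(\{1,a\})\le4$. So if $A\ne\{1\}$ and $\epsilon$ are fixed, then $K_A(n,\epsilon)=\Omega(\sqrt n)$, which is the birthday bound.

#### 1.3.2 Estimators

An estimator knows $A$ and $n$, receives independent samples, and must succeed with probability $2/3$ on every $A$-distribution of size $n$. The *fingerprint* of a sample records, for each $j\ge1$, the number of elements seen exactly $j$ times.

*Sampling at rate $t$* means drawing $Poi(tn)$ samples. An element of multiplicity $a$ is then seen $Poi(ta)$ times, independently of the other elements. By Markov's inequality, an estimator that succeeds with probability $0.9$ at rate $t$ yields one that succeeds with probability $0.8$ from $\lceil10tn\rceil$ samples.

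## 2 The Sample Complexity for an Arbitrary Set

In the next two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *For every $A$, $n$ and $\epsilon\in[n^{-1/2},1/10]$, the support size of an $A$-distribution can be estimated to within $11\epsilon n$ from $C K_A(n,\epsilon)$ samples. If $K_A(n,\epsilon)\ge C/\epsilon^2$, then it cannot be estimated to within $\epsilon n/20$ from $cK_A(n,\epsilon)$ samples.*

Here $A$ and $\epsilon$ may depend on $n$. For instance, since $K_A\le n$, error $O(\sqrt n)$ is always attainable from $O(n)$ samples.

**Theorem 2.** *Fix $\epsilon\le1/10$ and a set $A$ with second smallest element $a_2$. For large $n$, the entropy of an $A$-distribution can be estimated to within $Ca_2\epsilon$ from $CK_A(n,\epsilon)$ samples. It cannot be estimated to within $c\epsilon/\log\log(2/\epsilon)$ from $cK_A(n,\epsilon)$ samples.*

The upper and lower bounds concern somewhat different accuracies. This does not affect the results below, in which $K_A(n,\epsilon)$ obeys the same estimates for all small $\epsilon$. From now on, "the sample complexity at accuracy $\delta$" refers to either of two problems: estimating $H$ to within $\delta$, or estimating $S$ to within $\delta n$.

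### 2.1 Sparse Sets (See Appendix A)

**Theorem 3.** *Fix $A$ and a sufficiently small accuracy. The sample complexity is*

1. *$\Theta(n^{1-1/d})$ if $|A|=d\ge2$, and $n^{1-o(1)}$ if $A$ is infinite;*
2. *$\Theta(n\sqrt{\log n}\cdot q^{-\sqrt{\log_qn}})$ if $A=\{1,q,q^2,\dots\}$ for an integer $q\ge2$;*
3. *$\Theta(n/\log^{\alpha-1}n)$ if $A=\{\lfloor j^\alpha\rfloor:j\ge1\}$ for a real $\alpha>2$.*

### 2.2 The Sets That Require $n/\log n$ Samples (See Appendix B)

**Definition 8.** A set $Y\subset\mathbb R$ *admits a spectral gap* if it carries a nonzero finite complex measure whose Fourier transform vanishes on an interval of positive length.

**Theorem 4.** *Fix $A$, and let $Y=\{\pm\sqrt a:a\in A\}$. If $Y$ admits a spectral gap, then the sample complexity is $\Theta(n/\log n)$ at every sufficiently small constant accuracy. Otherwise it is $o(n/\log n)$ at every constant accuracy.*

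When the points of $Y$ are uniformly separated, the condition says that $Y$ has positive interior Beurling–Malliavin density [9].

## 3 Lower Bounds

We build two random $A$-distributions from the positive and negative parts of the weights $\ell$, and fatten both with elements of multiplicity $b$. The total multiplicity must be exactly $n$, so we fill the remainder with elements of multiplicity 1. An exponential damping of the weights ensures that the amount of filler reveals almost nothing.

Fix $\sigma,X,b$ satisfying (1), with $n\sigma\ge K_A(n,\epsilon)/2$. Let $\eta$ be a small absolute constant, and put
$$s=\eta\sigma,\qquad t=\eta^2\sigma.$$
Taking $C\ge2/\eta^2$ in Theorem 1, we may assume $Nt\ge1$. In Theorem 2 this holds for large $n$ by Example 7.

**Definition 9.** Let $h(a)=\ell(a)e^{-sa}$ for $a\in X$, and $h(a)=0$ otherwise. Let $h^+$ and $h^-$ be the positive and negative parts of $h$, and set
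$$w^\pm(a)=\frac\epsilon8h^\pm(a)+\frac{e^{-sb}}{8b}\,[a=b].$$
Draw independent $Z_a\leftarrow Poi(nw^\pm(a))$, and let $W=\sum_aaZ_a$. If $W\le n/2$, then $p^\pm$ has $Z_a$ *main* elements of each multiplicity $a$, together with $n-W$ *filler* elements of multiplicity 1. Otherwise $p^\pm$ is uniform on $n$ elements. The elements are given distinct, uniformly random names from $[n]$.

Because the names are random, the law of the sample given its fingerprint is the same for both signs.

Admissibility and the inequality $ae^{-sa}\le1/s$ give
$$E[W]\le n/4,\qquad \mathrm{Var}(W)\le n/s\le\eta\epsilon^2n^2.\tag{4}$$
In particular, $\Pr[W>n/2]=O(\eta)$. By (2) we have $\Pi\sigma^L/L!\le\sqrt{\sigma/(NL)}\le1$. Thus the variable $T$ of Fact 3.2 satisfies
$$\Pr[T\le2s]\le2\eta,\qquad \rho(s)\le\eta^{L-1}\sqrt{\frac L{N\sigma}}\le\frac1{\sqrt{N\sigma}}\le\eta.\tag{5}$$
We also have $\sum_ah(a)=\Pr[T>s]$ and $\sum_aah(a)=\rho(s)$.

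**Proposition 10.** At rate $t$, the fingerprints of $p^+$ and $p^-$ are within statistical distance $O(\sqrt\eta)$.

*Proof.* We first consider the main elements alone, without the restriction $W\le n/2$. Their fingerprint entries are independent Poisson variables with means $m_j^\pm=n\sum_aw^\pm(a)poi(ta,j)$. Both means are at least
$$m_j^0=\frac{ne^{-sb}}{8b}\,poi(tb,j).$$
By the formula for the Hellinger affinity of Poisson laws, the squared statistical distance is at most
$$\sum_{j\ge1}\Big(\sqrt{m_j^+}-\sqrt{m_j^-}\Big)^2\le\sum_{j\ge1}\frac{(m_j^+-m_j^-)^2}{4m_j^0}.\tag{6}$$

Let $g_j(z)=e^{-sz}poi(tz,j)$, which vanishes at 0 for $j\ge1$. Fact 3.1 gives
$$|m_j^+-m_j^-|=\frac{\epsilon n}8\cdot\frac\Pi{L!}\,\big|E[g_j^{(L)}(\xi)]\big|.$$
Regard $g=(g_j)_{j\ge0}$ as an entire function with values in a Hilbert space, where
$$\|g(z)\|^2=\sum_{j\ge0}\frac{|g_j(z)|^2}{poi(tb,j)}=\exp\Big(-2(s+t)\mathrm{Re}\,z+tb+\frac{t|z|^2}b\Big).$$
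On the circle of radius $R=\sqrt{Lb/s}$ about any $\xi\in[0,b]$, the exponent is at most $4sR+3tb+2tR^2/b\le4L+5sb$. Cauchy's estimate therefore gives $\|g^{(L)}(\xi)/L!\|^2\le R^{-2L}e^{4L+5sb}$. Hence (6) is at most
$$\frac{N\Pi^2s^Le^{4L+6sb}}{L^Lb^{L-1}}\le(e^4\eta)^L\,\frac{N\Pi^2\sigma^Le^{\sigma b}}{L!\,b^{L-1}}\le e^4\eta.$$

It remains to account for the filler. Let $n_0=\lceil n-E[W]\rceil$, computed for the sign $+$. The two values of $E[W]$ differ by $\epsilon n\rho(s)/8\le\sqrt{n/s}$. So by (4), for either sign,
$$E|n-W-n_0|\le3\sqrt{n/s}.$$
Among $m$ filler elements, the number seen is $Bin(m,\theta)$ with $\theta=1-e^{-t}$. Given this number, their fingerprint has a law that does not depend on $m$. For $m\ge n/2$, unimodality shows that the distance between $Bin(m,\theta)$ and $Bin(m+1,\theta)$ is
$$\theta\max_j\Pr[Bin(m,\theta)=j]=O(\sqrt{t/n}).$$
Thus always using the main elements and exactly $n_0$ filler elements changes either fingerprint law by $O(\sqrt{t/s})+\Pr[W>n/2]=O(\sqrt\eta)$. After this change the filler is independent of the main elements and has the same law for both signs. □

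**Lemma 11.** There are numbers $S^\pm$ with $S^+-S^-\ge\epsilon n/9$ such that $|S(p^\pm)-S^\pm|\le\epsilon n/200$ with probability $1-O(\eta)$. In the setting of Theorem 2, there are also numbers $H^\pm$ with $H^+-H^-=\Omega(\epsilon/\log\lambda)$ such that $H(p^\pm)=H^\pm+o(1)$ with probability $1-O(\eta)$.

*Proof.* When $W\le n/2$, the support size is $n-\sum_a(a-1)Z_a$. Let $S^\pm$ be the mean of this expression. Its variance is at most $\eta\epsilon^2n^2$ by (4), and (5) gives
$$S^+-S^-=\frac{\epsilon n}8\big(\Pr[T>s]-\rho(s)\big)\ge\frac{\epsilon n}8(1-3\eta).$$
Chebyshev's inequality proves the first claim.

Similarly, let $H^\pm$ be the mean of $\log n-\frac1n\sum_aZ_a\,a\log a$. Since $s=\Omega(n^{-1/2})$, the variance of this expression is at most $\frac1n\max_a(ae^{-sa}\log^2a)=o(1)$. The identity $\log a=\int_0^\infty(e^{-v}-e^{-av})\,dv/v$ yields
$$H^+-H^-=\frac\epsilon8\int_0^\infty\frac{\rho(s+v)-e^{-v}\rho(s)}v\,dv.$$
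On $[s,\infty)$ we have $|\rho'|\le\sum_xx^2|\ell(x)|e^{-sx}\le1/(\epsilon s)$, so the range $v\le1/n$ contributes $o(1)$. In the range $v>1/n$, the term containing $\rho(s)$ contributes $O(\rho(s)\log n)=o(1)$, by (5). The remaining integral is at least
$$\frac{\Pr[2s<T\le2E[T]]}{2E[T]}\ge\frac{1/2-2\eta}{2E[T]}.$$
Finally, Lemma 5 gives $E[T]=\sum_i1/x_i\le\sum_i\min(1/i,\lambda^2/i^2)=O(\log\lambda)$. □

*Proof of the lower bounds in Theorems 1 and 2.* Suppose an estimator attains the stated accuracy from at most $tn/2$ samples. Since $tn\ge\epsilon^{-2}\ge100$, sampling at rate $t$ provides that many samples with probability at least $0.96$. By Lemma 11, thresholding the estimate identifies either sign with probability at least $2/3-0.04-O(\eta)$. For small $\eta$ this contradicts Proposition 10. □

## 4 Matching Estimators

For an entire function $g(z)=\sum_jg_jz^j$, define $\tilde g(j)=g_j\,j!/t^j$. If $J\leftarrow Poi(ta)$, then
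$$E[\tilde g(J)]=e^{-ta}g(a).\tag{7}$$
Both estimators come from a single entire function $f$ that equals 1 at the origin, is small on $A$, and grows slowly enough to keep the variance low. We first find a polynomial that does this on each initial segment of $A$, and then combine these polynomials.

### 4.1 Extremal Polynomials

**Lemma 12.** For each $r\ge1$ there are an admissible set $X_r=\{x_1<\dots<x_{L_r}\}\subseteq A\cap[1,r]$ and a polynomial $P_r(z)=\prod_{i\le L_r}(1-z/z_i)$ such that:

1. $|P_r(a)|\le\epsilon a$ for all $a\in A\cap[1,r]$;
2. the zeros are real and increasing, with $z_i>x_i$;
3. if $r'\le r$, then $L_{r'}\le L_r$ and $P_{r'}(-r)\le8^{L_r}P_r(-r)$.

*Proof.* Call a real polynomial *good* if it equals 1 at 0 and satisfies property 1. The product of $1-z/a$ over $a\in A\cap[1,r]$ is good, and the constant 1 is not. Let $L=L_r$ be the least degree of a good polynomial. The good polynomials of degree at most $L$ form a compact polytope in an affine space of dimension $L$. By minimality, the linear function $\phi(P)=(-1)^L[z^L]P$ does not vanish on this polytope.

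An optimum of a linear program in $L$ variables remains optimal when all but some $L$ constraints are removed. So a maximizer or minimizer of $\phi$ remains optimal when property 1 is imposed only on a suitable set $X$ of $L$ points. In this relaxed problem, the values $P(x)$ range freely over $[-\epsilon x,\epsilon x]$, and by Fact 3.1,
$$\phi(P)=\frac{1-\sum_{x\in X}\ell(x)P(x)}{\Pi}.$$
The maximum is therefore positive, and so $\phi>0$ on the whole polytope. Let $P_r$ be a minimizer and $X_r$ its set. Then
$$P_r(x_i)=(-1)^{i-1}\epsilon x_i,\qquad 1-\epsilon\Lambda(X_r)>0.$$
Thus $X_r$ is admissible. Since $P_r$ has sign $(-1)^L$ at $+\infty$, it has a zero in each $(x_i,x_{i+1})$ and one in $(x_L,\infty)$. This proves properties 1 and 2.

For property 3, minimality gives $L_{r'}\le L_r$. Write $X_{r'}=\{x'_i\}$, and let $I$ be the polynomial of degree at most $L_{r'}$ that interpolates $P_r$ on $\{0\}\cup X_{r'}$. In the Lagrange formula at $-r$, the value at $x'_i$ has a coefficient of sign $(-1)^i$. Since $|I(x_i')|\le\epsilon x_i'$ and $P_{r'}(x_i')=(-1)^{i-1}\epsilon x_i'$, it follows that $P_{r'}(-r)\le I(-r)$.

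With $\omega(z)=z\prod_i(z-x_i')$, Hermite's remainder formula gives
$$|P_r(-r)-I(-r)|=\Big|\frac1{2\pi}\oint_{|z|=2r}\frac{\omega(-r)P_r(z)}{\omega(z)(z+r)}\,dz\Big|\le2^{L_{r'}}P_r(-2r).$$
As $P_r(-2r)\le2^{L_r}P_r(-r)$, we obtain $I(-r)\le(1+4^{L_r})P_r(-r)\le8^{L_r}P_r(-r)$. □

### 4.2 Combining the Scales

Let $\sigma=K_A(n,\epsilon)/n$ and $\kappa=20\sigma$. Let $r_0$ be the largest $r\in\{1,2,4,\dots\}$ with $L_r>\kappa r$. Only finitely many $r$ qualify, because $L_r\le\lambda\sqrt r$ by Lemma 5. Write $P=P_{r_0}$ and $X=X_{r_0}$, and let $L$, $\Pi$ and $x_*$ be the size, product and maximum of $X$. If no $r$ qualifies, put $r_0=1/2$, $P=\Pi=1$ and $L=x_*=0$.

In either case $\kappa x_*\le L$. By Definition 4, or by $N\ge1$ when $L=0$,
$$\frac{L!\,(b/\sigma)^L}{\Pi^2}\le Nb\,e^{\sigma b}\qquad\text{for all }b\in A\text{ with }b\ge x_*.\tag{8}$$

The polynomial $P$ may be very large on $A$ beyond $r_0$. To correct this, we borrow the large zeros of $P_r$ for each larger scale $r$. Used directly, these zeros would add to the growth rate once for every scale. We avoid this loss by accompanying each zero with its rotations by the cube roots of unity.

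**Lemma 13.** There are an absolute constant $C_1\ge1$ and a real entire function $f$, with $f(0)=1$, such that
$$|f(a)|\le\epsilon a\,e^{C_1\kappa a}\qquad\text{for all }a\in A.$$
The function $m(u)=f(-u)$ has nonnegative Taylor coefficients, and for $u\ge0$,
$$P(-u)\le m(u)\le\frac{(x_*+u)^L}\Pi\,e^{C_1\kappa u}.$$

*Proof.* Let $r$ range over $2r_0,4r_0,8r_0,\dots$, so that $L_r\le\kappa r$. Call a zero $\zeta$ of $P_r$ *outer* if $\zeta>r/4$, and *inner* otherwise. Define
$$Q(z)=\prod_r\ \prod_{\zeta\text{ outer for }P_r}\Big(1-\frac{z^3}{\zeta^3}\Big),\qquad f=PQ.$$
For $u\ge0$ we have
$$\log Q(-u)\le\kappa\sum_rr\log(1+64u^3/r^3)=O(\kappa u),$$
since the terms decay geometrically as $r$ moves away from $u$ in either direction. So $Q$ is entire. Together with $P(-u)\le\prod_i(1+u/x_i)$, this proves the claims about $m$. It also proves the bound on $f(a)$ for $a\le r_0$.

Now let $a\in A\cap(r/2,r]$ with $r\ge2r_0$. An inner zero of $P_r$ satisfies $|1-a/\zeta|\ge(1+r/\zeta)/5$, and an outer zero satisfies $1\ge(1+r/\zeta)/5$. The inner factors of $P_r(a)$ therefore have product at least $5^{-L_r}P_r(-r)$ in absolute value. Hence
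$$\prod_{\zeta\text{ outer for }P_r}|1-a/\zeta|\le\frac{5^{L_r}\epsilon a}{P_r(-r)}.$$
For $y\ge0$ we have $|1-y^3|\le2|1-y|(1+y^3)$. Use this for the factors of $Q$ at scale $r$, and $|1-y^3|\le1+y^3$ for the others. This gives
$$|Q(a)|\le\frac{10^{L_r}\epsilon a\,Q(-a)}{P_r(-r)}.$$
By Lemma 12, $|P(a)|\le P(-r)\le8^{L_r}P_r(-r)$; this is trivial when $P=1$. Thus $|f(a)|\le80^{L_r}\epsilon a\,Q(-a)$. Since $L_r\le2\kappa a$, the proof is complete. □

We sample at rate $t=3200C_1^2\sigma$, so that $tn=O(K_A(n,\epsilon))$.

**Lemma 14.** Let $g$ be a real entire function with $|g(z)|\le\beta\,m(2|z|)+\beta'\sqrt{|z|}$. If $a\in A$ and $J\leftarrow Poi(ta)$, then
$$E\big[\tilde g(J)^2\,[J\ge1]\big]\le\big(8\beta^2N+2\beta'^2t^{-1/2}\big)\,a.$$
When $\beta'=0$, the constant 8 may be replaced by 4.

*Proof.* Let $b=\max(a,x_*)$, which lies in $A$, and let $G$ be a standard complex Gaussian. The left side equals
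$$e^{-ta}\sum_{j\ge1}g_j^2\,j!\,(a/t)^j\le e^{-ta}\,\frac ab\sum_{j\ge0}g_j^2\,j!\,(b/t)^j=e^{-ta}\,\frac ab\,E\big|g(\sqrt{b/t}\,G)\big|^2.$$
We have $E|\sqrt{b/t}\,G|\le bt^{-1/2}$, which handles the term containing $\beta'$. It therefore suffices to show that $e^{-ta}V\le4Nb$, where
$$V=\int_0^\infty m\big(2\sqrt{by/t}\big)^2e^{-y}\,dy.$$
By the choice of $t$, we have $4C_1\kappa\sqrt{by/t}\le y/2+\sigma b$. Since $x_*^2\le bL/\kappa$, we also have
$$\big(x_*+2\sqrt{by/t}\big)^{2L}\le(4x_*^2)^L+(16by/t)^L\le L!\,(4eb/\kappa)^L+(16by/t)^L.$$
Integrating the bound of Lemma 13, and then applying (8), gives
$$V\le\frac{2e^{\sigma b}L!}{\Pi^2}\Big[(4eb/\kappa)^L+(32b/t)^L\Big]\le4Nb\,(0.6)^Le^{2\sigma b}.$$
If $b=a$, the factor $e^{2\sigma b}$ is absorbed by $e^{-ta}$. If $b=x_*$, it is at most $e^{L/10}$ and is absorbed by $(0.6)^L$. □

### 4.3 The Two Estimators

*Proof of the upper bound in Theorem 1.* Let $J_i$ be the number of occurrences of element $i$, and output
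$$\hat S=\sum_i\big(1-\tilde f(J_i)\big).$$
Unseen elements contribute nothing, because $\tilde f(0)=1$. By (7) and Lemma 13, the bias is at most $\sum_ie^{-ta_i}|f(a_i)|\le\epsilon n$. Since $|f(z)|\le m(|z|)$, Lemma 14 bounds the variance by $\sum_i(2+8Na_i)\le10\epsilon^2n^2$. By Chebyshev's inequality, the error is at most $11\epsilon n$ with probability at least $0.9$. □

*Proof of the upper bound in Theorem 2.* Lemma 5 and Example 7 give $t\to0$ and $t=\Omega(n^{-1/2})$. In particular, $r_0\ge a_2$ for large $n$. We first show that
$$\beta:=\int_0^\infty\frac{du}{m(u)}\le4a_2.\tag{9}$$
Let $z_1<z_2<\cdots$ be the zeros of $P$, and let $y=\sum_{i\ge2}1/z_i$. Suppose $y<1/(2a_2)$. For $a\in\{1,a_2\}$ we then have $\prod_{i\ge2}(1-a/z_i)>1/2$, so $|P(a)|\le\epsilon a$ forces $|1/a-1/z_1|\le2\epsilon$. This implies $1/2\le4\epsilon$, a contradiction. Thus $y\ge1/(2a_2)$. The reciprocals of the even-indexed zeros sum to at least $y/2$, and so do those of the odd-indexed zeros. Hence $m(u)\ge(1+uy/2)^2$, and (9) follows.

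Define the entire function
$$R(z)=z\int_0^\infty\frac{f(z)-f(-u)}{z+u}\cdot\frac{e^{-tu}}{m(u)}\,du.$$
Write $E_1(x)=\int_x^\infty e^{-v}dv/v$. For $a\in A$,
$$\big|e^{-ta}R(a)+aE_1(ta)\big|=e^{-ta}|f(a)|\int_0^\infty\frac{a\,e^{-tu}}{(a+u)m(u)}\,du\le\beta\epsilon a.\tag{10}$$

Let $\psi$ be the digamma function. If $J\leftarrow Poi(x)$, then $E[\psi(J+1)]=\log x+E_1(x)$. Indeed, both sides have derivative $(1-e^{-x})/x$ and tend to $\psi(1)$ at 0. Put $D(0)=0$ and $D(j)=\frac jt(\psi(j)-\log t)$ for $j\ge1$. Then for $J\leftarrow Poi(ta)$,
$$E[D(J)]=a\log a+aE_1(ta).$$
Our estimator is
$$\hat H=\log n-\frac1n\sum_i\big(D(J_i)+\tilde R(J_i)\big).$$
Again unseen elements contribute nothing. By (7) and (10), the bias is at most $\beta\epsilon$.

For the variance of the terms $D(J_i)$, the Poisson Poincaré inequality [7] gives
$$\mathrm{Var}\,D(J)\le ta\,E\big[(D(J+1)-D(J))^2\big]=O\big((a/t)\log^2n\big)$$
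for $a\le n$. These terms contribute $O(\log^2n/(tn))=o(1)$ to the variance of $\hat H$.

For the terms $\tilde R(J_i)$, let $v=|z|$. Since $m$ has nonnegative coefficients,
$$\Big|\frac{f(z)-f(-u)}{z+u}\Big|\le\frac{m(v)-m(u)}{v-u}.$$
The right side is at most $m(2v)/v$ for $u\le2v$, by convexity, and at most $2m(u)/u$ for $u>2v$. In the latter range $2v/u\le\sqrt{2v/u}$. Integrating gives
$$|R(z)|\le\beta\,m(2v)+\sqrt{2\pi v/t}.$$
By Lemma 14, these terms contribute $O(\beta^2\epsilon^2+t^{-3/2}/n)=O(\beta^2\epsilon^2)+o(1)$ to the variance. Chebyshev's inequality and (9) complete the proof. □

## A Sparse Sets

In both appendices $A$ and $\epsilon$ are fixed, and constants may depend on them. By Theorems 1 and 2, it suffices to estimate $K_A(n,\epsilon)$ for all sufficiently small $\epsilon$.

**Fact 15.** If $X$ is admissible, $L=\Omega(\log n)$ and $\max X\le n$, then $K_A(n,\epsilon)=\Omega(nL/\max X)$.

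*Proof.* Take $b=\max X$ and $\sigma=\eta L/b$, with $\eta\le1$. Since $\Pi\le b^L$, the ratio of the two sides of (1) is at most $n^2(\eta e^2)^L$. This is at most 1 for a small constant $\eta$. □

*Proof of Theorem 3.* **Part 1.** A fixed pair $(X,b)$ satisfies (1) exactly up to some $\sigma=\Theta(n^{-1/L})$. If $|A|=d$, there are finitely many pairs, and $X=A$ is admissible for small $\epsilon$. This gives $\Theta(n^{1-1/d})$.

Next suppose that $x_1=1$ and $x_{i+1}\ge2x_i$ for all $i$. With $B=\prod_{j\ge1}(1-2^{-j})^{-2}<12$, we have
$$x_i|\ell(x_i)|\le B\,x_i\prod_{j<i}\frac{x_j}{x_i}\le B\,2^{-(i-1)(i-2)/2}.$$
So $\Lambda(X)\le32$. An infinite $A$ contains such sets of every size $L$, and hence $K_A(n,\epsilon)=\Omega(n^{1-1/L})$ for every $L$.

**Part 2.** Let $\nu=\log_qN$, so that $\sqrt\nu=\sqrt{\log_qn}-o(1)$. For the lower bound take
$$L=\lceil\sqrt\nu\rceil,\qquad X=\{1,q,\dots,q^{L-1}\},\qquad b=q^L,\qquad\sigma=\frac L{4q^L}.$$
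The set $X$ is admissible by Part 1. The ratio of the two sides of (1) is at most $Nq^{-L^2}(e^{5/4}/4)^L\le1$.

For the upper bound, every set of $L$ powers of $q$ has $\Pi^2\ge q^{L(L-1)}$. With $y=2L-1$, inequality (2) gives
$$\sigma\le y\,q^{1/4-\nu/y-y/4}=y\,q^{1/4-\sqrt\nu}\,q^{-(y-2\sqrt\nu)^2/(4y)}.$$
This is $O(\sqrt\nu\,q^{-\sqrt\nu})$ when $y\le4\sqrt\nu$. When $y>4\sqrt\nu$, the last factor is at most $q^{-y/16}$, and the same bound follows.

**Part 3.** Every set of $L$ points has $\Pi\ge2^{-L}(L!)^\alpha$. So (3) gives
$$\sigma\le2(e/L)^{\alpha-1}N^{-1/(2L)}=O(\log^{1-\alpha}n).$$
For the lower bound, let $x_j=\lfloor j^\alpha\rfloor$ for $j\le L=\lceil\log n\rceil$. By Fact 15, it suffices to bound $\Lambda(X)$ independently of $L$.

If $|i-j|=k\ge1$, then $|j^\alpha-i^\alpha|\ge k(k+2)$. Rounding therefore increases each $|\ell(x_i)|$ by at most the constant factor $\prod_{k\ge1}(1-\frac1{k(k+2)})^{-2}$. The function $F(v)=\log|1-(i/v)^\alpha|$ is decreasing on $(0,i)$, and negative and increasing on $(i,\infty)$. Using $\int_0^\infty\log|1-v^{-\alpha}|\,dv=\pi\cot(\pi/\alpha)$, we obtain
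$$\sum_{j\le L,\ j\ne i}F(j)\ge\int_1^\infty F(v)\,dv\ge i\pi\cot(\pi/\alpha)-\alpha(1+\log i).$$
Thus $x_i|\ell(x_i)|=O(i^{2\alpha}e^{-i\pi\cot(\pi/\alpha)})$, which is summable over $i$ because $\alpha>2$. □

## B The Spectral Gap Criterion

Square roots enter in a different way in each direction. In one direction, the substitution $z=w^2$ turns an admissible set into a bounded analytic function on a half-plane. In the other, the heat kernel turns $\cos(s\sqrt a)$ into $e^{-va}$. Theorem 4 follows from the next two propositions, together with Lemma 5 and Theorems 1 and 2. (The case $A=\{1\}$ is trivial.)

**Proposition 16.** If, for some $\epsilon$, $K_A(n,\epsilon)$ is not $o(n/\log n)$, then $\pm\sqrt A$ admits a spectral gap.

*Proof.* There is a constant $c>0$ such that, for infinitely many $n$, some admissible $X$ satisfies (1) with $\sigma\ge c/\log N$. By (3),
$$1\le\Pi^{1/L}\le\frac{L\log N}c\,N^{-1/(2L)}\le\frac{L^2}c.$$
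The first two inequalities force $L\to\infty$. Define
$$G(w)=\prod_{x\in X}\Big(1-\frac{w^2}x\Big)^{-1}=\sum_{x\in X}\frac{\ell(x)\,x}{x-w^2}.$$
By convexity of $v\mapsto\log(1+e^v)$, we have $\prod_x(1+u/x)\ge(1+u/\Pi^{1/L})^L$ for $u\ge0$. Hence $G(\mathbf iL/\sqrt c)\le2^{-L}$.

Since $|x-w^2|\ge(\mathrm{Im}\,w)^2$, admissibility gives $|G|\le1/\epsilon$ on $\mathrm{Im}\,w\ge1$. As $G$ has no zeros, the function $U(w)=-\log|\epsilon G(w+\mathbf i)|$ is nonnegative and harmonic in the upper half-plane. Its Poisson representation shows that $U(\mathbf iy)/y$ is nonincreasing in $y$. With $\gamma=\sqrt c\,\log2$, we conclude that
$$0<\sum_{x\in X}\frac{\ell(x)\,x}{x+y^2}\le\frac1\epsilon\,e^{-\gamma(y-1)}\qquad\text{for }1\le y\le L/\sqrt c.\tag{11}$$

Extend $\ell$ by zero to $A$. The bound $\sum_aa|\ell(a)|\le1/\epsilon$ lets us pass to a subsequence along which $\ell$ converges in $\ell^1(A)$ to some $h$. Then $\sum h(a)=1$ and $\sum a|h(a)|\le1/\epsilon$, and the upper bound in (11) holds for $h$, in absolute value, for all $y\ge1$. So the bounded continuous function
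$$\Psi(s)=\sum_{a\in A}h(a)\sqrt a\,\sin(s\sqrt a)$$
has Laplace transform $O(e^{-\gamma y})$ as $y\to+\infty$.

It follows that the entire function $y\mapsto\int_0^\gamma e^{y(\gamma-s)}\Psi(s)\,ds$, which has exponential type, is bounded on the real and imaginary axes. By the Phragmén–Lindelöf principle it is constant, and it tends to 0 as $y\to-\infty$. Therefore $\Psi=0$ on $[0,\gamma]$. Up to a constant factor, $\Psi$ is the Fourier transform of the nonzero finite measure $\sum_ah(a)\sqrt a\,(\delta_{\sqrt a}-\delta_{-\sqrt a})$. □

**Proposition 17.** If $\pm\sqrt A$ admits a spectral gap, then $K_A(n,\epsilon)=\Omega(n/\log n)$ for all sufficiently small $\epsilon$.

*Proof.* We first normalize the measure. Multiplying by a character centers the gap at 0. Next multiply by a Schwartz function that is nonzero at some atom and whose Fourier transform is supported close to 0. This makes all moments finite and leaves a gap $(-\gamma,\gamma)$. Finally, take the even part, after multiplying by the coordinate function if the measure is odd. We obtain a nonzero $g:A\to\mathbb C$, with all moments finite, such that
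$$\sum_ag(a)\cos(s\sqrt a)=0\qquad\text{for }|s|<\gamma.$$

Let $k\ge1$ be least such that $\sum_ag(a)a^{-k}\ne0$. Such a $k$ exists, because the smallest point in the support of $g$ dominates as $k\to\infty$. Let $h(a)$ be $g(a)a^{-k}$ divided by this sum. Integrating the last display $2k$ times from 0 gives
$$\sum_ah(a)\cos(s\sqrt a)=1\qquad\text{for }|s|<\gamma.$$
Let $\epsilon$ be small enough that $\epsilon\sum_aa|h(a)|\le1/2$.

For $\mathrm{Re}\,v>0$ we have $e^{-va}=(4\pi v)^{-1/2}\int_{\mathbb R}e^{-s^2/(4v)}\cos(s\sqrt a)\,ds$. Thus $\Phi(v)=\sum_ah(a)e^{-va}-1$ is the integral of this kernel against a bounded function that vanishes on $(-\gamma,\gamma)$. For $\theta>0$, we have $\mathrm{Re}(1/v)\ge2/(3\theta)$ on the disc $|v-\theta|\le\theta/2$, so $|\Phi|=O(e^{-\gamma^2/(6\theta)})$ there. By Cauchy's estimate, uniformly in $j$,
$$|\Phi^{(j)}(\theta)|=O\big(j!\,(2/\theta)^je^{-\gamma^2/(6\theta)}\big).$$

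Now write $P_r(z)=\sum_jc_jz^j$ for the polynomial of Lemma 12, and set
$$\theta=r^{-1/2},\qquad\Gamma=\sum_j|c_j|\,j!\,(2/\theta)^j.$$
Then
$$\sum_ah(a)P_r(a)e^{-\theta a}=1+\sum_j(-1)^jc_j\Phi^{(j)}(\theta)=1+O\big(\Gamma e^{-\gamma^2\sqrt r/6}\big).$$
On the left, the terms with $a\le r$ total at most $1/2$ in absolute value. For $a>r$ we have $|P_r(a)|e^{-\theta a}\le\Gamma e^{-\theta a/2}\le\Gamma e^{-\sqrt r/2}$. Hence $\Gamma\ge e^{c\sqrt r}$ for some $c>0$ and all large $r$.

On the other hand, the zeros of $P_r$ satisfy $z_i\ge i^2/\lambda^2$, by Lemmas 5 and 12. Comparison with the product formula for $\sinh$ gives $|c_j|\le(\pi\lambda)^{2j}/(2j+1)!$. So for every $\omega\in(0,1)$,
$$\Gamma\le\sum_{j\le L_r}\frac{(2\pi^2\lambda^2\sqrt r)^j}{j!}\le\omega^{-L_r}e^{2\pi^2\lambda^2\omega\sqrt r}.$$
Taking $\omega$ to be a small constant shows that $L_r=\Omega(\sqrt r)$. Now apply Fact 15 to $X_r$ with $r=\log^2n$. □

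To obtain the last two rows of the table, we use two results on the gap problem.

**Fact 18.**

1. (Mitkovski and Poltoratski [9].) A uniformly separated set of reals admits a spectral gap if and only if its interior Beurling–Malliavin density is positive. In particular, it admits one if its signed counting function $n(y)$ satisfies $\int_{\mathbb R}|n(y)-dy|/(1+y^2)\,dy<\infty$ for some $d>0$.
2. (Beurling; see [8, Chapter VII].) A set does not admit a spectral gap if it avoids disjoint intervals $(u_j,v_j)\subset(1,\infty)$ with $\sum_j((v_j-u_j)/u_j)^2=\infty$.

**Corollary 19.** At small constant accuracy, the sample complexity is $\Theta(n/\log n)$ if $A$ is the set of squares, or consists of 1 and the primes. There is a set of natural density one for which it is $o(n/\log n)$.

*Proof.* For the squares, use the Fourier coefficients of a nonzero smooth odd $2\pi$-periodic function that vanishes near 0. They form a finite measure on $\mathbb Z\setminus\{0\}$ with a spectral gap.

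For the primes, Ingham's theorem [4] gives $\Omega(x^{2/3}/\log x)$ primes in $[x,x+x^{2/3}]$ for large $x$. The Brun–Titchmarsh inequality [5] gives $O(\sqrt x/\log x)$ primes in any subinterval of length $O(\sqrt x)$. So square roots of primes occupy a constant fraction of the unit intervals in $[y,y+y^{1/3}]$, for all large $y$. We can therefore select a separated symmetric subset of $\pm\sqrt A$ with counting function $dy+O(1+|y|^{1/3})$, for some $d>0$. Fact 18.1 applies to this subset.

Finally, remove from $\mathbb N$ every integer whose square root lies in $(2^j,2^j(1+j^{-1/2}))$ for some $j\ge2$. The remaining set has density one, and Fact 18.2 applies because $\sum_j1/j=\infty$. □
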